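# Ignoring Weak Evidence: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent summarizes a random number of signals in one of finitely many states of mind. Compte and Postlewaite (2012) claim that he gains by ignoring sufficiently weak signals, with a bound that is uniform in the expected number of signals. We show that the claim is false, even with their own densities and costs, so it cannot be proved at full strength. We then give a short proof of a corrected statement. Their bound holds if the agent, besides ignoring weak signals, occasionally makes an explicit random move before processing a strong one. It holds without this tremble whenever trembling alone is unprofitable. The corrected statement assumes no absorbing subset and a regularity condition on weak signals. It exempts the initial state unless the posterior there equals the prior, and it is uniform only where their bound and the chance of a second signal stay away from zero. For their symmetric three-state example we recover the original claim in full.

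## 1 Introduction

A Bayesian loses nothing by attending to a nearly worthless signal, since his belief barely moves. An agent with a few states of mind has no such option: he either stays where he is or takes a whole step. This suggests that he should disregard weak evidence. The main theorem of Compte and Postlewaite (2012, henceforth CP), their Proposition 2, asserts that doing so improves every simple mental process under which information has value. Their Proposition 3 extends the assertion to richer processes.

Both propositions are false as stated. To see what can go wrong, consider Anne, who forms an opinion on every tenth report she reads and keeps it until the next report arrives. If she stops counting dull reports, her opinions will be better founded. But she is also less likely to have formed one by the time she must act, and this second effect can dominate.

Anne's case shows that a weak signal plays two roles. It blurs the state in which the decision is taken, which is costly. It also changes the state from which later signals are processed, which may be useful. Ignoring the signal removes both effects.

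Our aim is to separate them. We let the agent ignore weak signals but reproduce their second role by a small tremble. To first order, this undoes a weak move made just before the decision and changes nothing else. The proof is one matrix cancellation followed by convexity. It involves no partition of histories, no mixing-time estimate and no bound on the curvature of the value function.

The framework goes back to Hellman and Cover (1970), who showed the usefulness of randomization under finite memory, and to Wilson (2014), who characterizes optimal processes as equilibria among the agent's selves. The idea that convexity turns the removal of noise into a first-order gain is CP's. The closest later work is Compte (2023), who studies processes that move one step up or down a ladder, mainly in the limit of many signals. He already observes that censoring does not always help a Bayesian, because noise can be useful when an extreme state of mind is very likely under both hypotheses. Our counterexamples differ in using CP's symmetric signals and finite horizons. The perturbation formula we use is standard (see Schweitzer (1968) and, with discounting, Kakade and Langford (2002)), and we rederive it.

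Section 2 sets out the model. Section 3 gives the counterexamples and the corrected theorem, and Section 4 returns to CP's own modification. Section 5 discusses what is lost relative to their statement. Proofs are in the Appendix and use none of CP's lemmas.

## 2 The model

**Decision problem.** The true state is $\theta\in\{1,2\}$, with probabilities $\mu_1=\pi_0\in(0,1)$ and $\mu_2=1-\pi_0$. Action $i\in\{1,2\}$ pays $\mathbf 1_{i=\theta}-c_i$. The cost vector is independent of everything else, has full support on $[0,1]^2$, and is observed before acting. A belief $\pi$ that $\theta=1$ is thus worth
$$v(\pi)=E\max\{\pi-c_1,\;1-\pi-c_2\}.$$
This function is 1-Lipschitz and, by full support, strictly convex.

**Signals.** Given $\theta$, signals are independent with density $f_\theta$, positive on a common support. A signal $x$ *favors* the state under which it is more likely. Its *strength* is $l(x)=\max\{f_1(x)/f_2(x),f_2(x)/f_1(x)\}$, and $l(x)=1$ has probability zero. The agent decides after $\tau\ge1$ signals, where $\tau$ is independent of $\theta$ and the signals, and $\Pr(\tau=t)=(1-\lambda)\lambda^{t-1}$ with $\lambda\in(0,1)$.

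A signal is *weak* if $l(x)<1+\beta$, and *strong* otherwise. Let $\gamma$ be the unconditional probability of a weak signal, so that $\gamma\to0$ as $\beta\to0$.

**Assumption A:** There is $\kappa>0$ such that, for all small $\beta$, the weak signals favoring each state have probability at least $\kappa(\beta+\gamma)$.

CP use this property in proving their Lemma 2. It holds, for instance, for smooth positive densities on a compact interval whose slopes differ wherever they meet.

**Mental processes.** A process consists of a set $S$ of $n$ states of mind, an initial state $s_0$, and a stochastic matrix $T(x)$ for each signal. CP's processes are the deterministic ones. A process is *level-$k$* if $T(x)$ depends only on the state that $x$ favors and on which of $k$ intervals contains $l(x)$. It is *simple* if $k=1$. It has *no absorbing subset* if the matrices $P_\theta=E[T(x)\mid\theta]$ are irreducible.

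**Welfare.** Distributions are row vectors, and $e_s$ is the unit mass at $s$. Given $\theta$, the state of mind just before the last signal has distribution $m_\theta$, and the final state has distribution $\phi_\theta=m_\theta P_\theta$, where
$$m_\theta=(1-\lambda)e_{s_0}(I-\lambda P_\theta)^{-1}=(1-\lambda)e_{s_0}+\lambda\phi_\theta. \tag{1}$$
Write $\bar m$ and $\bar\phi$ for their averages over $\theta$. The posterior at $s$ is $\pi(s)=\mu_1\phi_1(s)/\bar\phi(s)$, and welfare is
$$W(T)=\sum_s\bar\phi(s)\,v(\pi(s)).$$
Set $\underline W=v(\pi_0)$, $q=\min_s\bar\phi(s)$ and $\Delta=\min_{s\ne s'}|\pi(s)-\pi(s')|$. Dependence on $\lambda$ is left implicit.

**The benchmark.** CP's running example has $\pi_0=1/2$, $f_1(x)=2x$ and $f_2(x)=2(1-x)$ on $(0,1)$, and uniform costs. In that case
$$v(\tfrac12\pm d)=\tfrac16+g(d),\qquad g(d)=2d^2-\tfrac43d^3\qquad(0\le d\le\tfrac12).$$
A signal is weak when $|x-\frac12|<\gamma/2$, where $\gamma=\beta/(2+\beta)$, and Assumption A holds.

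## 3 Comparing mental processes

### 3.1 The original claim

Let $T^\beta$ stay put on weak signals and follow $T$ on strong ones. CP's Proposition 2 says that, for every simple $T$ with no absorbing subset, there are $a,\beta_0>0$ such that
$$W(T^\beta)-W(T)\ \ge\ a\beta\,q\,[W(T)-\underline W]\qquad\text{for all }\lambda\text{ and all }\beta\le\beta_0. \tag{2}$$
Their Proposition 3 says the same, with right side $a\beta q\Delta^2$, for level-$k$ processes that react to the weakest signals.

**Proposition 1:** *Consider the benchmark.*

*(a) For every $\lambda\in(0,1)$ there is a deterministic simple process $T$, with no absorbing subset and with $\pi(s_0)=\pi_0$, such that $W(T^\beta)<W(T)$ for all small $\beta>0$.*

*(b) Let $T$ be the two-state process that records which state the last signal favored. For every $\lambda$ it has $q=\Delta=1/2$ and $W(T)-\underline W=5/48$. No two-state process has welfare above $W(T)+\lambda$.*

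**Proof:** See Appendix.

Part (a) refutes both propositions, since their right sides are nonnegative. Part (b) refutes them again as $\lambda\to0$. It also shows that no other modification on the same set of states could satisfy (2) for all $\lambda$. A correct general statement must therefore amend the modification and restrict $\lambda$.

### 3.2 Ignoring and trembling

Fix a set $B\subseteq S$ of states in which weak evidence is to be ignored. Call $B$ *admissible* if $s_0\notin B$ or $\pi(s_0)=\pi_0$. Let
$$N=E[\mathbf 1_{\{x\text{ weak}\}}T(x)],$$
where the expectation is unconditional. Let $L$ be the matrix whose row $s$ is $\gamma e_s-N(s,\cdot)$ for $s\in B$, and zero otherwise.

The stochastic matrix $K=I-\lambda L$ describes a *tremble*: in a state of $B$, with probability $\lambda\gamma$, the agent imagines a weak signal and moves as $T$ prescribes. We compare $T$ with three processes on the same set of states.

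- $T^B$ stays put when the state is in $B$ and the signal is weak, and otherwise follows $T$. For $B=S$ this is $T^\beta$.
- $T^K(x)=KT(x)$ trembles before every signal and ignores nothing.
- $\widehat T(x)$ equals $T^B(x)$ on weak signals and $KT(x)$ on strong ones.

Call $(s,s')$ a *weak move* if, under $T$, signals in the lowest strength interval can lead from $s$ to $s'$. Define
$$h=\max\{\bar m(s)\,|\pi(s)-\pi(s')|:\ s\in B,\ (s,s')\text{ a weak move}\},$$
with $h=0$ if $B$ is empty. Thus $h>0$ when some weak move out of $B$ changes the agent's belief.

**Proposition 2:** *Suppose Assumption A holds, and let $T$ be a level-$k$ process with no absorbing subset. For every $\eta>0$ there are $a,\beta_0>0$ such that, for all $\beta\le\beta_0$, all $\lambda\in(0,1)$ and all admissible $B$ for which $h\ge\eta$:*

*(i) $W(\widehat T)-W(T)\ge a\beta$;*

*(ii) $W(T^B)-W(T)\ge a\beta-[W(T^K)-W(T)]$.*

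**Proof:** See Appendix.

The idea fits in a line. Ignoring weak signals adds approximately $L$ to the transition matrix, and trembling adds $-\lambda LP_\theta$. The sum is $L(I-\lambda P_\theta)$. The effect of such a change on the final state is obtained by multiplying by $(I-\lambda P_\theta)^{-1}$, so everything that happens after the weak signal cancels.

### 3.3 The original bounds

**Proposition 3:** *Suppose Assumption A holds, let $T$ have no absorbing subset, and fix $\eta>0$. There are $a,\beta_0>0$ such that the following hold for all $\beta\le\beta_0$.*

*(a) Let $T$ be simple, and let $B$ be admissible and contain $S\setminus\{s_0\}$. For every $\lambda$ with $\lambda q[W(T)-\underline W]\ge\eta$,*
$$W(\widehat T)-W(T)\ge a\beta\,q\,[W(T)-\underline W].$$

*(b) Let $T$ be level-$k$, and let $B$ be admissible with a weak move $(s,s')$, $s\in B$, $s'\neq s$. For every $\lambda$ with $\lambda q\Delta\ge\eta$,*
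$$W(\widehat T)-W(T)\ge a\beta\,q\,\Delta^2.$$

*Both bounds hold with $T^B$ in place of $\widehat T$ whenever $W(T^K)\le W(T)$.*

**Proof:** See Appendix.

Part (a) covers every fixed $\lambda$ at which information has value. As $\lambda\to1$, each $\phi_\theta$ tends to the stationary distribution of $P_\theta$, which is positive. The bound is therefore uniform near $\lambda=1$ whenever information retains its value in the limit.

## 4 Consequences for the original modification

Part (ii) of Proposition 2 says that, under its hypotheses, ignoring weak evidence can fail only if $T$ could be improved by pure noise. Now $T^K$ is itself a randomized process with the same strength intervals as $T$. So if $T$ is best among such processes for the problem at hand, no tremble is needed.

The condition can also be checked directly. In CP's three-state process (their Example 1), the states $s_2,s_0,s_1$ lie on a line. A signal favoring $\theta$ moves the agent one step toward $s_\theta$, unless he is already there.

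**Proposition 4:** *In the benchmark, the three-state process satisfies (2) exactly as stated, for all $\lambda\in(0,1)$.*

**Proof:** See Appendix.

## 5 Discussion

**The gap in the original proof.** CP's Lemma 1 asserts that, once the state under $T^\beta$ is known, learning the state under $T$ changes the posterior by $O(\beta|\ln\beta|)$. But the discrepancy between the two states may stem from an early weak signal, after which the two processes record different strong signals. The Appendix exhibits a case in which the change is at least $1/8$ in the limit $\beta\to0$.

**What is not recovered.** Our general result falls short of CP's statement in three ways.

1. It requires a tremble, or the condition that trembling is unprofitable. Proposition 1(a) shows that this cannot simply be dropped.
2. It is not uniform over all $\lambda$. Proposition 1(b) shows that no general result on the same set of states can be.
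3. It exempts the initial state unless $\pi(s_0)=\pi_0$. The reason is that the agent processes his first signal holding the prior, whereas his action at $s_0$ is suited to $\pi(s_0)$. We do not claim that admissibility is the weakest possible condition.

The tremble also depends on $\lambda$ and on the signal distribution. CP sought a single change that improves every process across problems, and Proposition 2 does not supply one.

## 6 Appendix

### Proof of Proposition 1

*(a)* Take an integer $r\ge4/(1-\lambda)$ and states $s_0=w_0,w_1,\dots,w_{r-1},s_1,s_2$. Every signal moves $w_j$ to $w_{j+1}$ for $j<r-1$, and moves $s_1$ and $s_2$ to $w_0$. At $w_{r-1}$, a signal favoring $\theta$ leads to $s_\theta$.

Let $J$ be the number of strong signals received. A signal is weak with probability $\gamma$ under both states, so $J$ is independent of $\theta$. Expanding its generating function $(1-\lambda)u/(1-\lambda u)$, where $u=\gamma+(1-\gamma)z$, gives
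$$\Pr(J=j)=\frac{(1-\rho)\rho^j}{\lambda}\quad(j\ge1),\qquad \rho=\frac{\lambda(1-\gamma)}{1-\lambda\gamma}.$$
Under $T^\beta$, the agent ends in $\{s_1,s_2\}$ exactly when $J\equiv r\pmod{r+1}$. This has probability $1/(\lambda\sum_{j=0}^r\rho^{-j})$.

A strong signal favors the true state with probability $(3+\gamma)/4$. The posterior is therefore $\frac12\pm\frac{1+\gamma}4$ at $s_1$ and $s_2$, and it is $\frac12$ elsewhere. Hence
$$W(T^\beta)-\underline W=\frac{(1+\gamma)^2(5-\gamma)}{48\,\lambda\sum_{j=0}^r\rho^{-j}}.$$
At $\gamma=0$ we have $\rho=\lambda$ and $d\ln\rho/d\gamma=-(1-\lambda)$. The logarithmic derivative of the last display is thus
$$\frac95-(1-\lambda)\frac{\sum_{j=0}^r j\lambda^{-j}}{\sum_{j=0}^r\lambda^{-j}}\ \le\ \frac95-(1-\lambda)\frac r2\ <\ 0,$$
because the weights $\lambda^{-j}$ increase with $j$. This proves (a).

*(b)* The posteriors under $T$ are $1/4$ and $3/4$, each with probability $1/2$, and $g(1/4)=5/48$.

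Take any two-state process and condition on $\tau=1$. The signal $x$ is then uniform, and the posterior given $x$ is $x$. Each of the two decision rules has a payoff that is affine in $x$, so the best assignment of signals to rules is by a threshold $t$. The conditional payoff is therefore at most
$$t\,v\big(\tfrac t2\big)+(1-t)\,v\big(\tfrac{1+t}2\big)=\tfrac16+\tfrac13\,y(1+y),\qquad y=t(1-t)\le\tfrac14,$$
which is at most $W(T)$. The event $\tau>1$ has probability $\lambda$, and payoffs never exceed 1. Welfare is thus at most $(1-\lambda)W(T)+\lambda\le W(T)+\lambda$. ∎

*Remark on CP's Lemma 1.* In example (a), condition on $T$ ending in $s_1$ and $T^\beta$ in $w_{r-1}$. As $\beta\to0$, this event is dominated by histories with exactly one weak signal among $\tau\ge r$. In the limit the weak signal comes last with probability $1/\tau\le1/2$, giving posterior $1/2$. Otherwise the posterior is $3/4$. The limiting posterior is thus at least $5/8$, whereas knowing only $w_{r-1}$ gives $1/2$.

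### Proof of Proposition 2

We use the $\ell^1$ norm for row vectors and the largest row norm for matrices. Take $\beta\le1$. Constants in $O(\cdot)$ do not depend on $\lambda$, $\beta$ or $B$. In Steps 1 and 2 we fix $\theta$ and omit it.

**Step 1: Perturbation.** Let $R=(I-\lambda P)^{-1}$. The map $z\mapsto z(I-\lambda P)$ sends the space of zero-sum row vectors into itself. It is injective there for every $\lambda\in[0,1]$; at $\lambda=1$ this is because every invariant vector of the irreducible matrix $P$ is a multiple of its stationary distribution. The inverse on that space is continuous on $[0,1]$, hence bounded:
$$\|zR\|=O(\|z\|)\quad\text{for zero-sum }z. \tag{3}$$

Let primes refer to any other process with the same $S$ and $s_0$. We have $R'-R=\lambda R'(P'-P)R$, so (1) gives
$$\phi'-\phi=(m'-m)/\lambda=m'(P'-P)R.$$
The rows of $P'-P$ sum to zero. Applying (3) gives $m'-m=O(\|P'-P\|)$, and applying it again gives
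$$\phi'-\phi=m(P'-P)R+O(\|P'-P\|^2). \tag{4}$$

**Step 2: Cancellation.** On weak signals, $f_\theta$ differs from the unconditional density $f$ by at most $\beta f$. Also $\|L\|\le2\gamma$. Therefore
$$P^B-P=L+O(\beta\gamma),\qquad P^K-P=-\lambda LP.$$
The process $\widehat T$ makes both changes, except that it omits the tremble on weak signals. This omission affects its transition matrix by $O(\gamma^2)$.

Put $\varepsilon=\gamma(\beta+\gamma)$. Then $\widehat P-P$ and $(P^B-P)+(P^K-P)$ both equal $L(I-\lambda P)+O(\varepsilon)$, with errors whose rows sum to zero. Each of the three perturbations is $O(\gamma)$, and $L(I-\lambda P)R=L$. So (3) and (4) yield
$$\widehat\phi-\phi=mL+O(\varepsilon),\qquad(\phi^B-\phi)+(\phi^K-\phi)=mL+O(\varepsilon). \tag{5}$$

**Step 3: Convexity.** For each $s$, fix a decision rule that is optimal at $\pi(s)$, and let $U_\theta(s)\in[-1,1]$ be its expected payoff given $\theta$. The line $\ell_s(\pi)=\pi U_1(s)+(1-\pi)U_2(s)$ lies below $v$ and touches it at $\pi(s)$.

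The agent may keep these rules under any other process. Thus $W(T')\ge\sum_\theta\mu_\theta\phi'_\theta U_\theta$, with equality for $T'=T$. By (5), for some constant $C$,
$$W(\widehat T)-W(T)\ge G-C\varepsilon,\qquad W(T^B)+W(T^K)-2W(T)\ge G-C\varepsilon, \tag{6}$$
where $G=\sum_\theta\mu_\theta m_\theta LU_\theta$.

By (1) and admissibility, $\mu_1m_1(s)/\bar m(s)=\pi(s)$ for every $s\in B$. Hence
$$G=\sum_{s\in B}\sum_{s'}\bar m(s)\,N(s,s')\,\big[v(\pi(s))-\ell_{s'}(\pi(s))\big].$$
Every term is nonnegative, so it is enough to bound one. The weak move $(s,s')$ attaining $h$ has $\bar m(s)\ge\eta$ and $|\pi-\pi'|\ge\eta$, where $\pi=\pi(s)$ and $\pi'=\pi(s')$. Since $\ell_{s'}(\pi)=2\ell_{s'}(\frac{\pi+\pi'}2)-v(\pi')$, its bracket is at least
$$v(\pi)+v(\pi')-2v\big(\tfrac{\pi+\pi'}2\big)\ \ge\ \delta.$$
Here $\delta>0$ depends only on $v$ and $\eta$, by strict convexity and compactness.

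Let $\omega$ be the smallest positive transition probability that $T$ uses on the lowest strength interval. For small $\beta$, Assumption A gives $N(s,s')\ge\omega\kappa(\beta+\gamma)$. Therefore
$$G-C\varepsilon\ge(\beta+\gamma)(\eta\omega\kappa\delta-C\gamma).$$
Set $a=\eta\omega\kappa\delta/2$, and take $\beta_0$ small enough that $C\gamma\le a$. Then (6) gives (i) and (ii). ∎

### Proof of Proposition 3

By (1), $\bar m(s)\ge\lambda q$. A weak move out of a state of $B$ therefore changes the posterior by at most $h/(\lambda q)$. In case (b) this gives $h\ge\lambda q\Delta\ge\eta$.

In case (a), every possible move is a weak move. Each state is joined to $s_0$ by fewer than $n$ moves, none of which starts at $s_0$. So all posteriors, and hence their mean $\pi_0$, lie within $nh/(\lambda q)$ of $\pi(s_0)$. As $v$ is 1-Lipschitz, $W(T)-\underline W\le2nh/(\lambda q)$, and so $h\ge\eta/(2n)$.

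In both cases Proposition 2 applies. It remains to note that $q[W(T)-\underline W]$ and $q\Delta^2$ are at most 1. ∎

### Proof of Proposition 4

By symmetry $\pi(s_0)=1/2$, so $B=S$ is admissible. Let $\xi=\lambda\gamma/2$. Under $T^K$, set $X=m_1(s_1)/m_1(s_0)$ and $Y=m_1(s_2)/m_1(s_0)$. Equation (1) at $s_1$ and $s_2$ reads
$$(4-3\lambda)X=3\lambda(1-\xi+\xi Y),\qquad(4-\lambda)Y=\lambda(1-\xi+\xi X).$$
At $\xi=0$, which is the process $T$, we have $X\le3$, $Y\le1/3$ and $X\ge3Y$. Thus $\bar m(s_0)\ge3/13$ and $\pi(s_1)\ge3/4$, so $h\ge3/52$ for every $\lambda$.

By symmetry again,
$$W(T^K)-\underline W=D\,\frac{g(d)}{2d},\qquad D=\frac{X-Y}{\lambda(1+X+Y)},\qquad d=\frac{X-Y}{2(X+Y)}.$$
Differentiating in $\xi$ at $0$ gives $X'=-X(1-Y)$ and $Y'=-Y(1-X)$. Hence
$$(\ln D)'=-\frac{1+2XY}{1+X+Y}\le-\frac3{13},\qquad\big(\ln(X/Y)\big)'=Y-X\le0.$$
Now $d$ increases with $X/Y$, and $g(d)/d$ increases with $d$. So $\ln(W(T^K)-\underline W)$ has derivative at most $-3/13$ at $\xi=0$.

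This logarithm is smooth in $(\lambda,\xi)$ for $\lambda\in[0,1]$ and small $\xi$, because $X/\lambda$ and $Y/\lambda$ are smooth and positive there, with positive difference. By compactness, $W(T^K)\le W(T)$ for all $\lambda$ once $\beta$ is small. Proposition 2(ii) now gives $W(T^\beta)-W(T)\ge a\beta$, which implies (2). ∎
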